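# Count-Min Sketch with Conservative Updates: The Fate of a Single Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-Min Sketch with Conservative Updates (`CMS-CU`) summarizes a data stream with $m$ counters. Each item is hashed to $d$ of them and increments only the smallest. We ask what lasting effect one insertion has when the subsequent items are distinct, and we use the answer to describe the fluctuations of the sketch. Our results are the following.

1. For $2\le d\le m-2$, an extra insertion almost surely ends up raising either no counter or every counter by one. Whatever the earlier content of the sketch, the second outcome has probability exactly $\lambda$, the limiting average estimation error. For fixed $d$ and large $m$, this outcome takes $\Theta(m^2)$ steps.
2. For fixed $d\ge2$ and large $m$, the estimation error after $T\ge m$ distinct items has mean $\lambda T+O(1)$ and variance $\Theta(1+T/m^2)$. A counter of the vanilla sketch has variance $\Theta(T/m)$.
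3. In the same regime, the Markov chain of counter offsets has mixing time $\Theta(m^2)$ and no cutoff. We determine its limiting total variation profile.

## 1 Introduction

Many streaming applications need item counts but cannot afford one counter per item. Count-Min Sketch (`CMS`) [7] lets items share counters through hashing and answers a query with the smallest of the item's counters. The conservative update rule [9] reduces the resulting overestimation by incrementing only those counters of the item that are currently minimal.

In `CMS`, an insertion adds one to $d$ counters, and this contribution never changes. In `CMS-CU`, an insertion also affects which counters are minimal later. If we run the sketch with and without that insertion, the set of counters on which the two runs disagree can both shrink and grow. This paper determines what becomes of that set, and how long it takes.

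### 1.1 Previous results

Several analyses of `CMS-CU` treat i.i.d. streams over a fixed catalog [2, 8, 11]. Bianchi et al. [5] instead draw the $d$ counters afresh at each step, and they approximate the dynamics by deterministic differential equations.

The closest work is that of Ben Mazziane and Marfoq [1], who identify this model with a stream of distinct items under ideal hashing. They introduce the Markov chain $\boldsymbol\Delta(t)$ that counts the counters at each distance from the minimum, and they solve it for $d=m-1$. For general $d$, they enclose the average estimation error between computable bounds. These results concern first-order behavior. They do not give the size of the fluctuations, or the time that $\boldsymbol\Delta(t)$ needs to reach its stationary distribution.

### 1.2 Contributions

Theorem 5.1 shows that the lasting effect of an insertion is all or nothing. Most insertions are erased exactly within $O(m\ln^2m)$ steps. With probability $\lambda=\Theta(1/m)$, an insertion instead spreads to the entire array, which takes $\Theta(m^2)$ steps. The solved case $d=m-1$ turns out to be an exception to this dichotomy.

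The time scale $m^2$ also governs a single run of the sketch. Theorem 6.1 gives the order of the variance of the error, uniformly in $m$ and $T$. Theorem 6.2 gives the asymptotic distance of $\boldsymbol\Delta(t)$ from stationarity at every time. All three theorems rest on a potential function whose expected increase is the same in every state. The main technical step is to bound its increments from both sides.

Section 2 sets up the problem, and Section 3 discusses related methods. Section 4 introduces the potential. Sections 5 and 6 present the theorems, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Notation and Problem Formulation

We use the single-array model of [1]. A *state* is a vector $y\in\mathbb Z^m$, where negative values are allowed for convenience. We write $\bar y$ for its average and $G(y)=y_{\max}-y_{\min}$ for its gap. *Level* $k$ is the set of counters with value $k$, and $f_y(k)$ is the fraction of counters in it. The vector $y+k$ has $k$ added to every coordinate, and $\mathbf 1_u$ is the $u$-th unit vector. Inequalities, $\vee$ and $\wedge$ are coordinatewise.

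An item hashed to the $d$-element set $S$ changes $y$ into $F_Sy$, where

$$
(F_Sy)_u=\begin{cases}\max\{y_u,\;1+\min_{v\in S}y_v\},&u\in S,\\ y_u,&u\notin S.\end{cases}
$$

It follows that

$$
y\le y'\Rightarrow F_Sy\le F_Sy',\qquad F_S(y+1)=F_Sy+1,\qquad \frac1m\le\overline{F_Sy}-\bar y\le\frac dm. \tag{1}
$$

**Assumption 2.1 (Uniform Counters Selection [1, 5]).** The selections $S_0,S_1,\dots$ are independent uniform $d$-subsets of the counters.

This assumption is in force throughout. The sketch evolves by $Y(t)=F_{S_t}Y(t-1)$. Its *offsets* are $X(t)=Y(t)-Y_{\min}(t)$, and $\Delta_l(t)$ is the number of counters with offset $l$. Both $X$ and $\boldsymbol\Delta$ are Markov chains. For $Y(0)=0$, the *estimation error* is $e^*(T)=\min_{u\in S}Y_u(T)$, with $S$ an independent uniform selection. It is the count reported for an item that never appeared.

Several copies of the sketch always use the same selections. Two copies *merge* at the first time $\tau$ at which their difference is a constant vector. By (1), the difference never changes afterwards. The *single insertion experiment* from $y$ is the pair of copies

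$$
Y(0)=y,\qquad Y'(0)=F_{S_0}y. \tag{2}
$$

By (1), it satisfies $Y(t)\le Y'(t)\le Y(t)+1$ for all $t$.

For a function $g$ of the state, let $\mathcal Lg(y)=\mathbb E[g(F_Sy)]-g(y)$, and similarly for functions of a pair of states. We measure the spread of a state by

$$
\Gamma_a(y)=\frac1{m^2}\sum_{u,v}\cosh\big(a(y_u-y_v)\big),\qquad D_u(y)=\frac1m\sum_v|y_u-y_v|.
$$

Unless a range of $m$ is specified, $d\ge2$ is fixed and $m$ is sufficiently large. Positive constants $c,C$ may change from line to line. These constants, and the threshold on $m$, depend only on $d$ and on the parameters fixed in the statement at hand. We set $t_0=\lceil m\ln^2m\rceil$.

## 3 Related Work

`CMS-CU` resembles the $d$-choice allocation process, whose short memory was established by Berenbrink et al. [3]. In that process every ball adds exactly one unit of load, so an extra ball can neither vanish nor multiply. Our $\Gamma_a$ is a version of the hyperbolic cosine potential of Peres, Talwar and Wieder [15], and it needs a correction for ties. We also compare states through intermediate ones, as in path coupling [6].

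Maps with the first two properties in (1) are called topical. Merlet [14] proves limit theorems for their random products under a memory loss hypothesis, in a fixed dimension. Our quantitative results concern the dependence on the dimension $m$. Stolyar [16] studies traveling waves for related particles that jump one at a time at rank-dependent rates.

Slow diffusion of a collective phase is known for mean-field rotators [4] and for mean-field diffusions near a stable periodic solution [13]. That picture guides Section 6, where our potential plays the role of the isochron map of [13]. Those proofs use the linear stability of a limiting equation. Ours use monotonicity in the finite system and need no fluid limit.

Finally, computing a fixation probability from a martingale and bounding a fixation time with the entropy function are classical in population genetics [10]. Rotating complex test functions were used for mixing lower bounds by Wilson [17].

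## 4 A Potential with Constant Drift

The expected increase of $\bar Y$ depends on the current ties. We replace $\bar y$ with a nearby function whose expected increase is constant. Write $\nabla_u\Phi(y)=\Phi(y+\mathbf 1_u)-\Phi(y)$.

**Proposition 4.1.** For all $2\le d<m$, the chain $X$ has a unique stationary distribution $\nu$, and there are $\lambda\in[1/m,d/m]$ and $\Phi:\mathbb Z^m\to\mathbb R$ such that:

1. $\Phi$ is nondecreasing and invariant under permutations of the counters. Moreover, $\Phi(0)=0$, $\Phi(y+1)=\Phi(y)+1$, and $\mathcal L\Phi=\lambda$.

There is also $a_0=a_0(d)>0$ such that, for fixed $a\in(0,a_0]$, fixed $K,\delta>0$ and large $m$:

2. $\nabla_u\Phi(y)\le Ce^{aD_u(y)}/m$ for all $y$ and $u$.
3. $|\Phi(y)-\bar y|\le C\Gamma_a(y)$, and $\mathbb E\big[(\Phi(F_Sy)-\Phi(y))^p\big]\le Cm^{-p}\Gamma_a(y)$ for $p\in\{2,4\}$.
4. $\nabla_u\Phi(y)\ge c/m$ whenever $\Gamma_a(y)\le K$ and $f_y(y_u)\ge\delta$.

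*Sketch proof.* We construct $\Phi$ by running the sketch until all counters are equal. Its increments are nonnegative and have mean $\lambda\le d/m$ in every state, so the gradient is $O(1/m)$ at every well-populated level. A maximum principle extends the bound to the other levels. Since $\lambda\ge1/m$, some level has gradient $\Omega(1/m)$, and an extra increment can travel to such a level with probability bounded below. The detailed proof is in Appendix B. ∎

## 5 Effect of a Single Insertion

In experiment (2), let $\mathcal A$ be the event that $Y'(t)=Y(t)+1$ for all large $t$.

**Theorem 5.1.** The single insertion experiment has the following properties.

1. For all $2\le d\le m-2$ and every state $y$, the copies merge almost surely. With probability $\lambda$ the event $\mathcal A$ occurs, and with probability $1-\lambda$ the copies become identical.

Now fix $d\ge2$, and let $y$ be the state produced from the empty sketch by any number of distinct items. Uniformly in that number:

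2. $\Pr(\tau\le3m\ln^2m)\to1$ as $m\to\infty$.
3. For every $\varepsilon>0$ there is $A$ such that $\Pr(m^2/A\le\tau\le Am^2\mid\mathcal A)\ge1-\varepsilon$ for large $m$.

*Sketch proof.* An explicit sequence of selections merges the copies, and recurrence gives infinitely many opportunities to use it. The process $M_t=\Phi(Y'(t))-\Phi(Y(t))$ is a martingale in $[0,1]$ with mean $\lambda$, which gives the probability of $\mathcal A$. The upper bounds on $\tau$ follow from the next lemma, in which $H(x)=-x\ln x-(1-x)\ln(1-x)$.

**Lemma 5.1.** Fix $K$, and start two copies from $y\le y'\le y+1$ with $G(y)\le K\ln m$. For $1\le n\le m^3$,

$$
\Pr(\tau>t_0+n)\le \frac{C\,(m^2H(M_0)+m\ln m)}{n}, \tag{3}
$$

$$
\sum_{t=t_0}^{t_0+n-1}\mathbb E\big[M_t\wedge(1-M_t)\big]\le C(m^2M_0+m). \tag{4}
$$

The lemma is proved in Appendix C and the theorem in Appendix D. ∎

Both restrictions on $d$ in Property 1 are needed. For $d=1$, the extra increment stays in one counter. For $d=m-1$, a sketch started from zero always has at least $m-1$ maximal counters, and every step increases $Y_{\min}+Y_{\max}$ by exactly one. The two copies therefore differ by one in this quantity forever, whereas a constant shift changes it by an even number.

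## 6 Fluctuations and Mixing Time

Define $v(y)=\operatorname{Var}\Phi(F_Sy)$ and $\sigma^2=\mathbb E_\nu[v]$.

**Theorem 6.1.** For fixed $d\ge2$ and large $m$, the estimation error has the following properties.

1. $|\mathbb E[e^*(T)]-\lambda T|\le C$ for all $T$.
2. $c(1+T/m^2)\le\operatorname{Var}e^*(T)\le C(1+T/m^2)$ for all $T\ge m$.
3. $c/m^2\le\sigma^2\le C/m^2$, and $(e^*(T)-\lambda T)/(\sigma\sqrt T)$ converges in law to $\mathcal N(0,1)$ as $T\to\infty$.

*Sketch proof.* The error is within $O(1)$ of $\Phi(Y(T))$ in $L^2$, and $\Phi(Y(t))-\lambda t$ is a martingale with increments of order $1/m$. The detailed proof is in Appendix E. ∎

Thus $\lambda$ is the limiting average estimation error, and the bounds $\ell_g(\infty)$ and $U_g(\infty)$ of [1] also enclose the probability of $\mathcal A$. At $T=m^2$, the error is of order $m$ and its standard deviation is still bounded. A counter of `CMS` is binomial with parameters $T$ and $d/m$, so its standard deviation is then of order $\sqrt m$.

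Such small fluctuations make the offsets slow to mix. The *phase* $\Phi(Y(t))\bmod1$ is a function of $\boldsymbol\Delta(t)$, and it stays close to $\lambda t\bmod1$ as long as $t\ll m^2$. The next theorem shows that the phase is the only obstacle to mixing on this scale. Let

$$
\Psi(s)=\int_0^1\Big|\sum_{k\ge1}e^{-2\pi^2k^2s}\cos(2\pi kx)\Big|\,dx\quad(s>0),\qquad\Psi(0)=1.
$$

This is the total variation distance between $\mathcal N(0,s)$ modulo one and the uniform distribution.

**Theorem 6.2.** Fix $d\ge2$ and let $Y(0)=0$. Then

$$
\lim_{m\to\infty}\ \sup_{t\ge0}\ \Big|\,\big\|\Pr(X(t)\in\cdot\,)-\nu\big\|_{\mathrm{TV}}-\Psi(\sigma^2t)\Big|=0.
$$

The same holds for $\boldsymbol\Delta(t)$ and its stationary distribution. In particular, both chains have mixing time $\Theta(m^2)$ from the empty sketch, and neither has a cutoff.

*Sketch proof.* Two copies with almost equal phases become almost ordered in $o(m^2)$ steps. Lemma 5.1 then merges them in $o(m^2)$ further steps. It remains to compare the laws of the phases. The phase is asymptotically uniform under $\nu$, and asymptotically a wrapped Gaussian at time $t$. The detailed proof is in Appendix F. ∎

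## 7 Conclusion

On distinct items, `CMS-CU` eventually erases an insertion or copies it to every counter, and the average estimation error is the probability of the second outcome. That outcome, the growth of the variance, and the mixing of the offsets all occur on the time scale $m^2$.

Our constants are not explicit, and we have not shown that $m^2\sigma^2$ converges. We expect that the logarithms in Property 2 of Theorem 5.1 are an artifact of the proof, and that $\Pr(\tau>t)$ has order $m/t$ for $m\le t\le m^2$. The regime in which $d$ grows with $m$ also remains open.

## A Useful Lemmas

We have $\Gamma_a(y)=\big(\frac1m\sum_ue^{a(y_u-\bar y)}\big)\big(\frac1m\sum_ue^{-a(y_u-\bar y)}\big)$, and both factors are at least one. Together with the definition and Jensen's inequality, this gives

$$
\frac1m\sum_ue^{a|y_u-\bar y|}\le2\Gamma_a,\qquad \frac1m\sum_ue^{aD_u}\le2\Gamma_a,\qquad\Gamma_a^2\le\Gamma_{2a},\qquad e^{aG}\le m^2\Gamma_a. \tag{5}
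$$

Also, $\Gamma_a(y\vee y')$ and $\Gamma_a(y\wedge y')$ are at most $\Gamma_a(y)+\Gamma_a(y')$. Let $\theta(y)=\max_kf_y(k)$.

**Lemma A.1.** There are $\eta,\kappa,a_0\in(0,1)$ and $C$, depending only on $d$, with the following property. For $0<a\le a_0$, the functions

$$
\tilde\Gamma_a=(1+a\eta\theta)\Gamma_a,\qquad w_u=e^{a(D_u+\eta\theta)}
$$

satisfy

$$
\mathcal L\tilde\Gamma_a\le-\frac{\kappa a}m(\tilde\Gamma_a-C),\qquad \mathcal Lw_u(y)\le\frac am\big(2d\,f_y(y_u)-\kappa\big)w_u(y). \tag{6}
$$

In particular,

$$
\mathbb E_y[\Gamma_a(Y(t))]\le C+2e^{-\kappa at/m}\,\Gamma_a(y). \tag{7}
$$

*Proof.* Let $n_u=|\{v:y_v\ge y_u\}|$. Counter $u$ is incremented with probability

$$
p_u=\frac dm\binom{n_u-1}{d-1}\Big/\binom{m-1}{d-1},
$$

which is nonincreasing in $y_u$. A difference $y_u-y_v$ changes by at most one in a step, and it changes with probability at most $2d/m$. The addition formula for $\cosh$ therefore gives, for $a\le1$,

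$$
\mathcal L\Gamma_a\le-\frac a{m^2}\sum_{u,v}|p_u-p_v|\sinh(a|y_u-y_v|)+\frac{2da^2}m\Gamma_a. \tag{8}
$$

Similarly,

$$
\mathcal LD_u\le-\frac1m\sum_v|p_u-p_v|+\frac{2d}mf_y(y_u). \tag{9}
$$

Put $\delta_0=1/(4d)$, and call $u,v$ *far* if $|n_u-n_v|\ge\delta_0m/8$. Since $mp_u=d(n_u/m)^{d-1}+O(1/m)$, far counters satisfy $|p_u-p_v|\ge c/m$.

*Case $\theta\le1-\delta_0$.* At most $\theta m+\ell$ counters have $n_v$ in a given interval of length $\ell$. Hence, if $u,u'$ are equal or not far, at least $\delta_0m/2$ counters $v$ are far from both. Such a $y_v$ does not lie between $y_u$ and $y_{u'}$, so its distance to one of them is at least $|y_u-y_{u'}|$. Averaging over $v$ shows that the sum of $\sinh(a|y_u-y_{u'}|)$ over all pairs is at most $1+4/\delta_0$ times its sum over far pairs.

Consequently, for some $\kappa_1=\kappa_1(d)\in(0,1)$, the first term of (8) is at most $-\kappa_1a(\Gamma_a-1)/m$, and the first term of (9) is at most $-\kappa_1/m$. In this case we use the trivial bound $\mathcal L\theta\le d/m$.

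*Case $\theta>1-\delta_0$.* The most populated level remains so after one step. It loses $d$ counters with probability at least $3/4$, and otherwise it gains at most $d$. Thus $\mathcal L\theta\le-1/m$. The first terms of (8) and (9) are nonpositive.

Take $\eta=\kappa_1/(2d)$. The expected absolute change of $\Gamma_a$ is at most $Ca\Gamma_a/m$, so

$$
\mathcal L\tilde\Gamma_a\le(1+a\eta\theta)\mathcal L\Gamma_a+a\eta\Gamma_a\mathcal L\theta+Ca^2\Gamma_a/m.
$$

In both cases this yields the first inequality of (6) for small $a$. In both cases we also have $\mathcal L(D_u+\eta\theta)\le(2df_y(y_u)-\eta)/m$. The increment of $D_u+\eta\theta$ is bounded by $2$ and has second moment $O(1/m)$. Expanding the exponential gives the second inequality for small $a$. ∎

We call a state *$K$-tight* if $\Gamma_{a_0}\le K$. We will often use that $w_u\ge1$, and that $w_u(y)$ changes by a bounded factor when $y$ changes by a bounded amount in the supremum norm.

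**Lemma A.2.** Fix $\delta>0$ and integers $A,J\ge1$. Let $U,W$ be disjoint sets of at least $\delta m$ counters each. With probability at least $1-e^{-cm}$, the first $Am$ selections determine sets $W_0,\dots,W_J\subseteq W$, each of size at least $cm$, with the following property. For every initial state $y$ and every $u\in W_i$ with $y_u+i\le\min_Uy+J$, counter $u$ is incremented exactly $i$ times, and no other counter is incremented in those $i$ steps.

*Proof.* Divide the steps into $J+1$ nearly equal blocks. Let $U_0=U$. For $1\le j\le J$, let $U_j$ be the union of the selections of block $j$ that are contained in $U_{j-1}$. After block $j$, all counters of $U_j$ have value at least $\min_Uy+j$.

Let $W_i$ consist of the counters of $W$ that are selected exactly $i$ times, always in the last block and always with $d-1$ members of $U_J$. Under the stated condition, such a counter is the unique minimum of each selection containing it.

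It remains to bound the sizes. Given the earlier blocks and $|U_{j-1}|\ge cm$, each member of $U_{j-1}$ enters $U_j$ with probability bounded below. Each member of $W$ avoids the first $J$ blocks with probability bounded below. Given those blocks and $|U_J|\ge cm$, each such member enters $W_i$ with probability bounded below. In each case, changing one of the selections not conditioned on changes the count by at most $2d$. A bounded number of applications of the bounded differences inequality completes the proof. ∎

Call a counter *clean* as long as it has never been incremented together with another counter. Splitting one level into two halves $U,W$ gives the following consequence.

> **Spreading.** If $f_y(k)\ge\delta$, then with probability at least $1-e^{-cm}$, each of the levels $k,\dots,k+J$ of $Y(Am)$ contains at least $cm$ clean counters that started in level $k$.

**Lemma A.3.** Let $a_1=a_0/100$. There are a constant $K_1=K_1(d)$ and, for each $L$, a constant $\delta_L>0$ with the following property. Call $z$ *$L$-regular* if $\Gamma_{a_1}(z)\le K_1$ and $f_z(k)\ge\delta_L$ for all integers $k$ with $|k-\bar z|\le L$. If $K$ is fixed and $G(y)\le K\ln m$, then for every $t\ge t_0$,

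$$
\Pr\nolimits_y\big(Y(t)\text{ is not }L\text{-regular}\big)\le m^{-9}.
$$

*Proof.* By (5) and (7), for $t\ge t_0/3$,

$$
\Pr\big(G(Y(t))>(14/a_0)\ln m\big)\le Cm^{-12}. \tag{10}
$$

When the gap is below this threshold, $\tilde\Gamma_{a_1}\le2m^{0.14}$, and one step changes $\tilde\Gamma_{a_1}$ by at most $Cm^{-0.86}$.

Let $t\ge2t_0/3$, $n=\lfloor t_0/3\rfloor$ and $r=1-\kappa a_1/m$. Iterating (6) gives

$$
\tilde\Gamma_{a_1}(Y(t))\le C+r^n\,\tilde\Gamma_{a_1}(Y(t-n))+\sum_{s=t-n+1}^tr^{t-s}\zeta_s,
$$

where the $\zeta_s$ are the martingale differences of $\tilde\Gamma_{a_1}(Y(s))$. Replace $\zeta_s$ by zero whenever the gap at time $s-1$ exceeds the threshold. By (10), the probability that this happens for some $s$ in the sum is at most $Cnm^{-12}$. By Azuma's inequality, the modified sum exceeds one with probability at most $e^{-cm^{0.72}}$. Hence $\Pr(\Gamma_{a_1}(Y(t))>K_1)\le m^{-10}$ for a suitable $K_1$.

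By (5), a state with $\Gamma_{a_1}\le K_1$ has a level $k$ with at least $cm$ counters, within a constant distance $R$ of its average. For $t\ge t_0$, apply this at time $t-Am$, where $A=\lceil L+R\rceil$. During the next $Am$ steps, the average increases by an amount between $A$ and $dA$. All levels within $L$ of $\bar Y(t)$ therefore lie in $[k,k+(d+1)A]$, and spreading completes the proof. ∎

Finally, we record how disagreements arise. For $y\le y'\le y+1$, call $u$ *marked* if $y'_u=y_u+1$.

**Lemma A.4.** An unmarked counter $v$ can become marked only if the selection contains both $v$ and a marked counter $u$ with $y_u=\min_Sy$ and $y_v=y_u+1$.

*Proof.* We need $v\in S$ and $\max\{y_v,1+\min_Sy'\}>\max\{y_v,1+\min_Sy\}$. This forces $y_v=\min_Sy'=\min_Sy+1$. Every minimizer of $y$ on $S$ is then marked. ∎

## B Proof of Proposition 4.1

**Property 1.** In this part, $m>d$ is arbitrary and constants may depend on $m$. Call a state *flat* if all counters are equal. In a state that is not flat, a minimal counter has strictly larger $p_u$ than a maximal one. Keeping only that pair in (8) gives $\mathcal L\Gamma_a\le-c\Gamma_a+C$ for each sufficiently small $a$.

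A flat state can be reached from every state. Indeed, select $d$ largest counters until they are equal, and then raise each remaining counter by selecting it with $d-1$ of them. The sublevel sets of $\Gamma_a$ are finite modulo shifts. Foster's criterion now shows that $X$ has a unique stationary distribution, and that the first time $T_0\ge0$ at which the state is flat satisfies $\mathbb E_y[T_0]\le C\Gamma_{a/2}(y)$.

Let $T_+$ be the first such time that is positive, and define

$$
\lambda=\frac{\mathbb E_0[\bar Y(T_+)]}{\mathbb E_0[T_+]},\qquad\Phi(y)=\mathbb E_y\big[\bar Y(T_0)-\lambda T_0\big].
$$

The range of $\lambda$ and the shift property follow from (1). Symmetry and $\Phi(0)=0$ are immediate. Conditioning on the first step gives $\mathcal L\Phi=\lambda$, where for flat states we use the definition of $\lambda$.

For monotonicity, note that $\psi(y)=\Phi(y)-\bar y$ depends only on the offsets, and that $|\psi(y)|\le\mathbb E_y[T_0]$. For $y\le y'$ and every $t$,

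$$
\Phi(y')-\Phi(y)=\mathbb E[\Phi(Y'(t))-\Phi(Y(t))]\ge\mathbb E[\psi(X'(t))]-\mathbb E[\psi(X(t))].
$$

Since $\psi^2\le C\Gamma_a$, both sequences of random variables on the right are bounded in $L^2$. The Cesàro averages of both expectations therefore converge to $\mathbb E_\nu[\psi]$, and $\Phi(y')\ge\Phi(y)$.

**Property 2.** Suppose first that $f_y(y_u)\ge\delta'$ for a constant $\delta'$. With probability at least $c$, the selection lies within the level of $u$. The increment of $\Phi$ is then at least $\nabla_u\Phi(y)$, by symmetry and monotonicity. All increments are nonnegative and their mean is $\lambda$, so

$$
\nabla_u\Phi(y)\le C_{\delta'}/m\qquad\text{if }f_y(y_u)\ge\delta'. \tag{11}
$$

Let $R=\sup_{y,u}\nabla_u\Phi(y)/w_u(y)$, which is at most one. Fix a small $\delta'$ and suppose that $f_y(y_u)<\delta'$. Since $\mathcal L\Phi$ is constant,

$$
\nabla_u\Phi(y)=\mathbb E\big[\Phi(F_S(y+\mathbf 1_u))-\Phi(F_Sy)\big].
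$$

The integrand is at most $\nabla_u\Phi(F_Sy)\le Rw_u(F_Sy)$, plus one gradient for each newly marked counter. By Lemma A.4, new marks appear with probability at most $Cf_y(y_u+1)/m$.

Each additional gradient is taken at level $y_u+1$, in a state that differs from $y$ in at most $d$ coordinates and by at most $2$ in each. It is at most $CRw_u(y)$. By (11), it is also at most $C_{\delta'}/m$ when $f_y(y_u+1)\ge\delta'$. Using (6), we obtain

$$
\frac{\nabla_u\Phi(y)}{w_u(y)}\le R\Big(1-\frac{\kappa a-C\delta'}m\Big)+\frac{C_{\delta'}}{m^2},
$$

where $C$ does not depend on $\delta'$. Choose $\delta'$ with $C\delta'\le\kappa a/2$. Taking the supremum and including the case (11), we get

$$
R\le\max\Big\{\frac Cm,\ R\Big(1-\frac{\kappa a}{2m}\Big)+\frac C{m^2}\Big\}.
$$

Hence $R\le C/m$.

**Property 3.** Property 2 with exponent $a/p$ bounds the increment of $\Phi$ by $\frac Cm\sum_{u\in S}e^{aD_u(y)/p}$. The moment bounds follow from (5).

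Next let $k=\lfloor\bar y\rfloor$, and pass from the flat state $k$ to $y$ by unit moves, each coordinate moving monotonically. Along the way, $D_u\le|y_u-k|+\frac1m\sum_v|y_v-k|$. Property 2 with exponent $a/4$ and (5) give $|\Phi(y)-k|\le C\Gamma_{a/4}\Gamma_{a/2}\le C\Gamma_a$.

**Property 4.** By (7), we can choose $K'$ with $\Pr_y(\Gamma_a(Y(t))>K')\le1/4$ for all $t$.

Consider any $z$ with $\Gamma_a(z)\le K'$. By (5), $\Pr(|\min_Sz-\bar z|>L)\le2dK'e^{-aL}$. By Property 3 and Cauchy–Schwarz, for a large constant $L$ this event contributes at most $1/(2m)$ to $\mathcal L\Phi(z)\ge1/m$. Some selection whose minimum $j$ satisfies $|j-\bar z|\le L$ therefore increases $\Phi$ by at least $1/(2m)$. Splitting this increase into gradients gives an integer $0\le i<d$ such that:

> $(*)$ After $i$ counters of level $j$ of $z$ are raised by one, the gradient at level $j$ is at least $1/(2dm)$.

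Let $k$ be the level in the statement. By (5), $|k-\bar y|$ is at most a constant $R'$. The gradient is the same for all counters of level $k$, so we may choose $u$ uniformly in that level, independently of the selections.

Start $Y$ from $y$ and $Y'$ from $y+\mathbf 1_u$. As long as $u$ is clean in $Y$, induction and (1) give $Y'(t)\ge Y(t)+\mathbf 1_u$. Hence, for every $t$,

$$
\nabla_u\Phi(y)\ge\mathbb E\big[\nabla_u\Phi(Y(t));\ u\text{ is clean at time }t\big]. \tag{12}
$$

Take $A=\lceil L+R'\rceil$ and $J=(d+1)A+1$. With probability at least $1/2$, spreading holds and $z=Y(Am)$ satisfies $\Gamma_a(z)\le K'$. The level $j$ in $(*)$ then satisfies $k\le j<k+J$.

Given this history, $u$ is clean and in level $j$ with probability at least $c$. With further probability at least $c$, each of the next $i$ selections consists of one counter of level $j$ other than $u$ and $d-1$ counters of level $j+1$. On these events, $u$ is clean at time $Am+i$ and has the gradient described in $(*)$. Summing (12) over $t=Am,\dots,Am+d-1$ gives $d\,\nabla_u\Phi(y)\ge c/m$. ∎

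## C Proof of Lemma 5.1

We use the weights $w_u$ with $a=a_1/2$. For a pair $y\le y'\le y+1$, put $M=\Phi(y')-\Phi(y)$ and

$$
Z=\sum_{u\text{ marked}}w_u(y),\qquad Z^*=\sum_{u\text{ unmarked}}w_u(y').
$$

Replacing $(y,y')$ with $(y',y+1)$ commutes with the dynamics. It exchanges $Z$ with $Z^*$ and $M$ with $1-M$. By Property 2 of Proposition 4.1, $M\le CZ/m$.

Let $I$ be the set of levels within $L$ of $\bar y$, where $L$ is a constant chosen below. Let $N$ be the number of marked counters $u$ with $y_u\in I$. In the next three steps we assume that both states are $(L+1)$-regular and that they have not merged. By symmetry, we also assume $Z\le Z^*$. Note that $Z\ge1$.

**Drift of the weights.** Lemma A.4 and (6) give

$$
\mathcal LZ\le\frac1m\sum_{u\text{ marked}}w_u(y)\big(-\kappa a+Cf_y(y_u)+Cf_y(y_u+1)\big).
$$

Since $\Gamma_{a_1}(y)\le K_1$, we have $w_u(y),w_u(y')\le Ce^{a|y_u-\bar y|}$. By (5), we can therefore choose $L$, depending only on $d$, with two properties. The bracket above is at most $-\kappa a/2$ when $y_u\notin I$, and the counters with $y_u\notin I$ contribute at most $m/4$ to $Z^*$. The remaining counters have bounded weights, so

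$$
\mathcal LZ\le(-cZ+CN)/m. \tag{13}
$$

**Variance of the potential difference.** Let $M_+$ be the value of $M$ after one step. We claim that if $N\ge1$, then

$$
\Pr\big(|M_+-M|\ge c/m\ \text{ and }\ M_+\le M+C/m\big)\ge cN/m. \tag{14}
$$

Let $\alpha_k$ and $\beta_k$ count the unmarked and the marked counters in level $k$ of $y$. Since $Z+Z^*\ge m$, we have $Z^*\ge m/2$. Hence $\alpha_k\ge\varepsilon m$ for some $k\in I$, where $\varepsilon>0$ is a constant that we take to be at most $\delta_{L+1}/2$. Regularity of $y$ and of $y'$ gives, for all $k\in I$,

$$
\alpha_k+\beta_k\ge2\varepsilon m,\qquad\alpha_k+\beta_{k-1}\ge2\varepsilon m.
$$

It follows that one of the following holds for some $k$:

- (i) $\alpha_k\ge\varepsilon m$ and $\beta_k\ge cN$;
- (ii) $\alpha_k\ge\varepsilon m$ and $\beta_{k-1}\ge\varepsilon m$.

Indeed, if $\alpha_k\ge\varepsilon m$ throughout $I$, the pigeonhole principle gives (i). Otherwise two adjacent levels of $I$ satisfy either $\alpha_k\ge\varepsilon m>\alpha_{k+1}$, which gives (i), or $\alpha_{k-1}<\varepsilon m\le\alpha_k$, which gives (ii).

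In case (i), compare a selection of $d$ unmarked counters of level $k$ with a selection of $d-1$ unmarked counters and one marked counter of that level. Both raise $d$ counters of level $k$ in $y$. In $y'$, they raise $d$ and $d-1$ counters of level $k$, respectively.

In case (ii), compare a selection of $d$ marked counters of level $k-1$ with a selection of $d-1$ such counters and one unmarked counter of level $k$. Both raise $d$ counters of level $k$ in $y'$. In $y$, they raise $d$ and $d-1$ counters of level $k-1$, respectively.

In either case, each type of selection has probability at least $cN/m$. By Property 4 of Proposition 4.1, the two resulting values of $M_+$ differ by at least $c/m$, so one of them differs from $M$ by at least half as much. By (11), both are at most $M+C/m$. This proves (14).

**Two Lyapunov functions.** Suppose that $N\ge1$. Since $\mathbb E[M_+]=M$, (14) implies $0<M<1$. As $H''(x)\le-1/x$,

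$$
H(M_+)\le H(M)+H'(M)(M_+-M)-\frac{(M_+-M)^2}{2\max\{M,M_+\}}.
$$

On the event in (14), $\max\{M,M_+\}\le CZ/m$. Therefore

$$
\mathcal LH(M)\le-\frac{cN}{m^2Z},\qquad\mathcal L\big[M(1-M)\big]\le-\frac{cN}{m^3}. \tag{15}
$$

For $N=0$, these inequalities hold by concavity. For a small constant $\gamma>0$, define

$$
V_1=H(M)+\frac\gamma m\ln\big(1+(Z\wedge Z^*)\big),\qquad V_2=M(1-M)+\frac\gamma{m^2}(Z\wedge Z^*).
$$

Since $Z\le Z^*$, we have $\mathcal L(Z\wedge Z^*)\le\mathcal LZ$ and $\mathcal L\ln(1+(Z\wedge Z^*))\le\mathcal LZ/(1+Z)$. For small $\gamma$, the negative terms in (15) absorb the term $CN$ in (13). This leaves

$$
\mathcal LV_1\le-\frac c{m^2},\qquad\mathcal LV_2\le-\frac{cZ}{m^3}\le-\frac{c\,(M\wedge(1-M))}{m^2}. \tag{16}
$$

**Summation.** By Lemma A.3, both copies are $(L+1)$-regular throughout $[t_0,t_0+n]$ with probability at least $1-m^{-5}$. If they are regular at time $t_0$, then $Z\le Cm$ at that time. Moreover, $\mathbb E[H(M_{t_0})]\le H(M_0)$ and $\mathbb E[M_{t_0}]=M_0$.

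Sum (16) from $t_0$ until the copies merge, regularity fails, or time $t_0+n$ is reached. Since $V_1,V_2\ge0$, this gives (3) and (4) with additional errors $m^{-5}$ and $nm^{-5}$. Both errors are absorbed because $n\le m^3$. ∎

## D Proof of Theorem 5.1

**Property 1.** We first show that every pair $y\le y'\le y+1$ is merged by some finite sequence of selections.

Repeating one selection makes its $d$ counters equal within each copy, and it puts them as far above the others as we wish. Call these counters the *top*. They are all marked or all unmarked, and by the symmetry of Appendix C we may assume that they are unmarked. Selecting an outside counter with $d-1$ top counters raises it by one in both copies.

Suppose that some outside counter $v$ is unmarked. For any marked $u$, bring $u$ and $v$ to the same value in $y$, well below the top, and select them with $d-2$ top counters. Both are raised in $y$, and only $v$ is raised in $y'$. This removes the mark of $u$ and creates none. Repeating the operation merges the copies.

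Otherwise, all $m-d\ge2$ outside counters are marked. Raise one of them until it is one below the top in $y$, and select it with $d-1$ top counters. These $d$ counters are now marked and equal within each copy. Make them the new top. Some outside counter is still marked, so the previous case applies with marked and unmarked exchanged.

The copy $Y$ is flat infinitely often, and at such a time there are only finitely many possible sets of marks. The strong Markov property gives $\tau<\infty$ almost surely. The bounded martingale $M_t$ thus converges to the indicator of $\mathcal A$, and

$$
\Pr(\mathcal A)=\mathbb E[M_0]=\mathcal L\Phi(y)=\lambda.
$$

**Reduction to tight states.** By (7), the state left by any number of distinct items is $K$-tight with probability at least $1-C/K$. By Property 1, conditioning on $\mathcal A$ does not change the law of this state. It therefore suffices to prove Properties 2 and 3 uniformly over $K$-tight $y$.

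For such $y$, (10) holds at all times. Outside an event of probability $O(m^{-9})$, both gaps are therefore at most $(14/a_0)\ln m+1$ until time $m^3$.

**Property 2.** By concavity, $\mathbb E[H(M_0)]\le H(\lambda)\le C(\ln m)/m$. Inequality (3) with $n=t_0$ gives $\Pr(\tau>2t_0)\le C/\ln m$.

**Property 3.** Let $\rho$ be the first time at which $M_t\ge1/2$. The maximal inequality gives $\Pr(\rho<\infty)\le2\lambda$. Let $n=\lceil sm^2\rceil$ for a fixed $s>0$.

For the upper bound, observe that

$$
\Pr(\mathcal A,\rho>t)=\mathbb E[M_t;\rho>t]\le\mathbb E[M_t\wedge(1-M_t)].
$$

The left side is nonincreasing in $t$, so (4) gives $\Pr(\mathcal A,\rho>t_0+n)\le Cm/n$. Applying (3) at time $\rho$, we obtain

$$
\Pr(\mathcal A,\ \tau>2t_0+2n)\le\frac{Cm}n+2\lambda\cdot\frac{Cm^2}n+O(m^{-9}).
$$

After division by $\lambda$, this is at most $C/s+o(1)$.

For the lower bound, consider the event on which the gap bounds above hold. There, both copies have $\Gamma_{a_1}\le Cm^{0.14}$. By Property 2 of Proposition 4.1, $M_0$ and every jump of $M$ are $O(m^{-0.86})$. Hence $M_\rho\le3/4$ whenever $\rho\le n$ on this event.

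From any pair satisfying the gap bounds, Property 3 of that proposition and (7) show that the change of $M$ over $n$ steps has second moment at most $C(n+m^{1.14})/m^2$. If $\mathcal A$ occurs and $\tau\le n$, then $\rho\le n$ and $M_{\rho+n}=1$. Chebyshev's inequality at time $\rho$ gives

$$
\Pr(\mathcal A,\ \tau\le n)\le2\lambda\cdot\frac{C(n+m^{1.14})}{m^2}+O(m^{-9}).
$$

After division by $\lambda$, this is at most $Cs+o(1)$. The constants $C$ do not depend on $s$, which proves Property 3. ∎

## E Proof of Theorem 6.1

By (5), (7) and Property 3 of Proposition 4.1, uniformly in $T$,

$$
\mathbb E\big[(e^*(T)-\Phi(Y(T)))^2\big]\le C. \tag{17}
$$

Since $\Phi(Y(t))-\lambda t$ is a martingale started at zero, Property 1 follows. Moreover,

$$
\operatorname{Var}\Phi(Y(T))=\sum_{t<T}\mathbb E[v(Y(t))]\le CT/m^2,
$$

which gives the upper bound in Property 2.

A $2$-regular state has two consecutive levels $k,k+1$ with at least $cm$ counters each. Compare a selection of $d$ counters of level $k$ with a selection of $d-1$ such counters and one of level $k+1$. Both types have probability at least $c$, and the resulting potentials differ by at least $c/m$. Hence $v\ge c/m^2$ in every $2$-regular state. Lemma A.3 gives $\operatorname{Var}\Phi(Y(T))\ge c(T-t_0)/m^2$. Together with (17), this proves the lower bound in Property 2 when $T/m^2$ exceeds a large constant.

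It remains to show that $\operatorname{Var}e^*(T)\ge c$ for all $T\ge m$. With probability at least $1/2$, the state $Y(T-m)$ is $C$-tight, and so it has a level $k$ with at least $cm$ counters. By spreading with $A=J=1$, levels $k$ and $k+1$ of $Y(T)$ then both contain at least $cm$ counters, with high probability. Given such a state, the error takes each of these two values with probability at least $c$.

Since $\nu$ is the Cesàro limit of the laws of $X(t)$, we have $\mathbb E_\nu[\Gamma_{a_0}]\le C$ and $\nu(2\text{-regular})\ge1-m^{-9}$. This gives the bounds on $\sigma^2$.

We use the following form of the martingale central limit theorem [12, Ch. 3]. Suppose that, in an array of martingale differences, the sum of the conditional variances tends in probability to a constant $s$, and the sum of the fourth moments tends to zero. Then the row sums converge in law to $\mathcal N(0,s)$.

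For fixed $m$, apply this to $(\Phi(Y(T))-\lambda T)/\sqrt T$. The first condition follows from the ergodic theorem, and the second from Property 3 of Proposition 4.1. Inequality (17) transfers the limit to $e^*(T)$. ∎

## F Proof of Theorem 6.2

All limits in this appendix are taken as $m\to\infty$.

**Lemma F.1.** Fix $K$. If $y,y'$ are $K$-tight and $\Phi(y')-\Phi(y)\to0$ modulo one, then $\tau/m^2\to0$ in probability.

*Proof.* After an integer shift, we may assume that $\Phi(y')-\Phi(y)\to0$. Then $|\bar y'-\bar y|\le C$.

**Ordered pairs.** Let $z\le z'$ be $K'$-tight with $\bar z'-\bar z\le K'$, and put $\mu=\Phi(z')-\Phi(z)$. The states $z^j=z'\wedge(z+j)$ interpolate between $z$ and $z'$, and they are $2K'$-tight.

By (5), the fraction $q_j$ of counters on which $z^j$ and $z^{j+1}$ differ is at most $Ce^{-a_0j/2}$. In particular, only $O(\ln m)$ of these pairs are unequal. Property 2 of Proposition 4.1 with exponent $a_0/2$, together with Cauchy–Schwarz, gives

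$$
\mu_j:=\Phi(z^{j+1})-\Phi(z^j)\le\min\{\mu,\ C\sqrt{q_j}\}.
$$

Since $H(x)\le2\sqrt x$, we have $\sum_jH(\mu_j)\le C\mu^{1/4}$. Applying (3) to each consecutive pair shows that, for fixed $s>0$,

$$
\Pr\nolimits_{z,z'}(\tau>sm^2)\le C\mu^{1/4}/s+o(1). \tag{18}
$$

Summing the bounds on $\mu_j$ also gives

$$
\mu\le C\varepsilon^{1/4}\quad\text{if }z,z'\text{ differ on at most }\varepsilon m\text{ counters}. \tag{19}
$$

The constants in (18) and (19) depend only on $d$ and $K'$.

**Crossed pairs.** Fix $K'$ and $\varepsilon$. Call a pair $(z,z')$ *bounded* if both states are $K'$-tight and $|\bar z-\bar z'|\le K'$. Call it *crossed* if, in addition, each of the sets $\{u:z_u<z'_u\}$ and $\{u:z_u>z'_u\}$ has at least $\varepsilon m$ elements.

Let $\Xi=\Phi(z\vee z')-\Phi(z)\ge0$. For every pair, (1) gives

$$
\mathcal L\Xi=-\mathbb E\big[\Phi(F_S(z\vee z'))-\Phi(F_Sz\vee F_Sz')\big]\le0. \tag{20}
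$$

We claim that, from a crossed pair, $\mathbb E[\Xi]$ decreases by at least $c(K',\varepsilon)$ within $2m$ steps.

By (5) and the pigeonhole principle, there are $cm$ counters with values $(z_u,z'_u)=(k,k+p)$ and $cm$ counters with values $(l+q,l)$. Here $p,q\ge1$, and $p$, $q$ and $|k-l|$ are bounded. Since (20) is symmetric in the two states, we may assume that $k\le l$.

Take half of the second class as the set $U$ in Lemma A.2, with $A=1$ and $J$ a large constant. Apply that lemma to the first class with $i=l-k$, and to the other half of the second class with $i=0$. With high probability, after $m$ steps there are $cm$ counters with values $(l,l+p)$ and $cm$ counters with values $(l+q,l)$. At least half of each class remains unselected during the next $\lfloor cm/(2d)\rfloor$ steps.

At each of these steps, with probability at least $c$, the selection consists of one counter of the first class and $d-1$ counters of the second. Such a selection raises only values equal to $l$, so it leaves the coordinatewise maximum of the two copies unchanged. Applied to that maximum, however, it raises a counter of level $l+\min\{p,q\}$, and this level contains at least $cm/2$ counters.

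By (7), at each such step the maximum is $C$-tight with probability at least $3/4$. Property 4 of Proposition 4.1 and (20) therefore give an expected decrease of at least $c/m$ per step. This proves the claim.

**Merging.** Initially $\Xi\le C$, by (5) and Property 3 of Proposition 4.1. The claim implies

$$
\sum_{i\ge0}\Pr(\text{the copies are crossed at time }2mi)\le C(K,K',\varepsilon).
$$

There is thus a deterministic time $t_1\le2m^{3/2}$ at which the copies are crossed with probability $o(1)$. Write $(z,z')$ for the pair at that time.

The martingale $\Phi(Y')-\Phi(Y)$ has variance $O(t_1/m^2)$ at time $t_1$, so $\Phi(z')-\Phi(z)\to0$ in probability. By (7), Property 3 of Proposition 4.1 and Markov's inequality, the pair is bounded with probability at least $1-C(K)/K'$.

If the pair is bounded and not crossed, then $z\wedge z'$ differs from one of the two states on at most $\varepsilon m$ counters. It is also $2K'$-tight, and its average is within $C(K')$ of theirs. By (19), both $\Phi(z)$ and $\Phi(z')$ exceed $\Phi(z\wedge z')$ by at most $C(K')\varepsilon^{1/4}+o(1)$. Applying (18) to both ordered pairs yields

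$$
\limsup\Pr(\tau>2sm^2)\le C(K)/K'+C(K')\,\varepsilon^{1/16}/s.
$$

Let $\varepsilon\to0$ and then $K'\to\infty$. ∎

By conditioning, Lemma F.1 extends to random initial states for which $\mathbb E[\Gamma_{a_0}]$ is bounded, on any event where their phases differ by $o(1)$.

**Lemma F.2.** If $Y(0)=0$ and $\sigma^2t\to s\in(0,\infty)$, then $\Phi(Y(t))-\lambda t$ converges in law to $\mathcal N(0,s)$.

*Proof.* The fourth moments of the martingale increments sum to $O(m^{-2})$. It therefore suffices to show that $\sum_{i<t}v(Y(i))\to s$ in probability. Fix an integer $k$, let $n=\lfloor t/k\rfloor$, and put

$$
Q(y)=\mathbb E_y\Big[\sum_{i<n}v(Y(i))\Big].
$$

We first show that $Q(y)-Q(y')\to0$ uniformly over $K$-tight states. Since $\lambda\ge1/m$, there is $r\le m$ such that $\Phi(y')+\lambda r$ is within $\lambda$ of $\Phi(y)$ modulo one. Run the second copy alone for $r$ steps. Its potential then has variance $O(1/m)$, so the two phases differ by $o(1)$ in probability.

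From then on, use common selections. By Lemma F.1, the offsets agree after $o(m^2)$ steps with probability tending to one. Along both copies, $m^2v$ is bounded in $L^2$. Since $n=\Theta(m^2)$, the two expected sums differ by $o(1)$.

Now $\mathbb E_\nu[Q]=n\sigma^2$ and $Q\le C\Gamma_{a_0/2}$. The latter function is bounded in $L^2$, both under $\nu$ and along the chain. Hence $Q(Y(i))-n\sigma^2\to0$ in $L^1$, uniformly in $i$.

Divide the time interval into $k$ blocks of length $n$ and a negligible remainder. We have shown that the conditional means of the block sums, given the past, add up to $s+o(1)$ in $L^1$. Each block sum has $L^2$ norm at most $C/k$, with $C$ independent of $k$. After subtraction of their conditional means, the block sums are orthogonal, so their total has variance at most $C/k$. Letting $m\to\infty$ and then $k\to\infty$ proves the lemma. ∎

**Stationary phase.** For an integer $k\ne0$, the function $\chi=e^{2\pi\mathrm ik\Phi}$ depends only on $\boldsymbol\Delta$. Taylor expansion and Proposition 4.1 give

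$$
\mathcal L\chi=2\pi\mathrm ik\lambda\,\chi+O(k^2\Gamma_{a_0}/m^2).
$$

Since $\mathbb E_\nu[\mathcal L\chi]=0$ and $\lambda\ge1/m$, we obtain $|\mathbb E_\nu[\chi]|\le C|k|/m$. The stationary phase is therefore asymptotically uniform, and it remains so after any deterministic rotation.

**Lower bound.** Let $\sigma^2t\to s\in(0,\infty)$. By Lemma F.2, $\Phi(Y(t))-\lambda t$ modulo one converges to the wrapped Gaussian law with parameter $s$. Under $\nu$, the same statistic converges to the uniform law. Consider the set on which the wrapped Gaussian density exceeds one, whose boundary is finite. Testing on this set shows that the distance of $\boldsymbol\Delta(t)$ from stationarity is at least $\Psi(s)-o(1)$.

**Upper bound.** Take $0<s'<s$ and $t'$ with $\sigma^2t'\to s'$. The two limiting phase laws at time $t'$ can be coupled to agree with probability $1-\Psi(s')$. By weak convergence, we can therefore couple $Y(t')$ with a stationary state so that their phases differ by $o(1)$ with probability $1-\Psi(s')-o(1)$.

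Use common selections afterwards. Since $t-t'=\Theta(m^2)$, Lemma F.1 shows that the offsets agree at time $t$ with probability at least $1-\Psi(s')-o(1)$. Letting $s'\uparrow s$, the distance of $X(t)$ from $\nu$ is at most $\Psi(s)+o(1)$.

The distance for $\boldsymbol\Delta$ is at most the distance for $X$, so both converge to $\Psi(s)$. Both are nonincreasing in $t$, while $\Psi$ is continuous with limits $1$ at zero and $0$ at infinity. The convergence is therefore uniform in $t$. ∎
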